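# Minimax Rates for Latent Space Federated Learning of Deep ReLU Networks with Equivariant Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-CMA and related Federated Learning (FL) algorithms keep the feature extractors private and exchange only latent space quantities. We determine how much such collaboration can improve generalization for a rotation equivariant client, such as one that runs SGD on a network with a dense, Gaussian initialized first layer. Each of $M$ clients holds $n$ samples from one distribution on $\mathbb R^d\times\{\pm1\}$. The client may exchange unlimited latent messages, but uploads at most $a$ and downloads at most $b$ input space vectors. For ReLU networks of width $w\ge300$ and depth $60\le L\le w$, and outside a narrow window just below $a+b=d$, the minimax excess risk has order

$$\min\Big\{1,\sqrt{L\log w\Big(\frac{wd+Lw^2}{Mn}+\frac{r\min\{(w-b)_+,r\}}{n}\Big)}\Big\},\qquad r=(d-a-b)_+.$$

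The second term does not decrease with $M$, and it is forced by one explicit task that the server may know exactly. If also $d\ge Lw$, latent messages alone improve the worst-case rate of local training by at most a constant factor.

## 1 Introduction

Clients with different architectures cannot average their weights. Some methods have them compare predictions on a public dataset (Li and Wang, 2019). Others communicate in a common latent space through classifier heads, class means or generated features (Liang et al., 2020; Zhu et al., 2021; Tan et al., 2022). Fed-CMA (Anonymous, 2022) is of the second kind. Its generalization bound has a statistical term of order $1/\sqrt N$, where $N$ is the total number of samples, but holds with the feature extractors frozen. That paper also points to the roles of the public dataset and of the latent space as unresolved. We ask how far its guarantee can be extended to the whole model.

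To see the obstacle, suppose that one client's inputs are secretly rotated. If its first layer is dense and Gaussian initialized, its class means and classifier head have the same law as before. The server therefore cannot tell the client which input directions matter, even if the server knows them. Vectors passed in the input space, such as public examples or rows of a weight matrix, remove this ambiguity one dimension at a time.

Our contributions concern clients with this symmetry and networks in the range given in the abstract. (i) We construct a task that lower bounds the risk of every interactive protocol in terms of the numbers of input vectors uploaded and downloaded. (ii) We give protocols, not computationally efficient, that match the bound up to absolute constants. (iii) With no communication and $w\ge d$, we obtain a noiseless Gaussian task on which every equivariant learner needs $\Omega(d^2L\log w)$ samples. This exceeds the single-task $\Omega(d^2)$ bound of Li et al. (2021) and is optimal for the architecture.

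| Work | Setting | Input vectors | Result |
|---|---|---|---|
| Anonymous (2022) | FL, frozen extractors | none | upper bound for the head |
| Ng (2004) | one equivariant learner | none | $\Omega(d)$ samples |
| Li et al. (2021) | one equivariant learner | none | $\Omega(d^2)$ samples |
| **This work** | FL, equivariant client, deep ReLU class | adaptive, both directions | matching bounds |

Table 1: The closest earlier results.

## 2 Latent Space Federated Learning Formulation

Client $i\in[M]$ holds a set $D_i$ of $n$ i.i.d. samples from a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$, and $N=Mn$. There is no data heterogeneity. The risk of a classifier is $\epsilon(h)=\Pr[h(x)\ne y]$. Let $\mathcal F$ consist of the signs of fully connected ReLU networks with $L$ hidden layers of width $w$, where $\operatorname{sgn}0=-1$. Put

$$W=wd+Lw^2,\qquad \Lambda=L\log w.$$

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim,\asymp$ hide absolute constants.

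We study client 1, called *the client*. The server and the other clients form one party, *the federation*, which may use $D_2,\dots,D_M$ in any way. Over finitely many rounds the two parties exchange *latent messages*, which are finite lists of real numbers, and *input vectors*, which are elements of $\mathbb R^d$. The client then outputs a classifier $\widehat h$, not necessarily in $\mathcal F$. The two kinds of communication differ in how they behave under rotation.

**Definition 1.** For $R\in O(d)$, *running the client in frame $R$* means the following. Its training inputs, its received input vectors and the test point are multiplied by $R^\top$ before it sees them. The input vectors it sends are multiplied by $R$. Latent messages are left alone. The client is *equivariant* if, for every $R$, every dataset and every strategy of the federation, this does not change the joint law of the transcript and the resulting classifier.

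**Definition 2.** An *$(a,b)$-protocol* has an equivariant client that sends at most $a$ and receives at most $b$ input vectors. These may be chosen adaptively. We write

$$r=(d-a-b)_+,\qquad s=\min\{(w-b)_+,\,r\},\qquad \mathcal R(a,b)=\inf_{(a,b)\text{-protocols}}\ \sup_{\mathcal D}\Big(\mathbb E\,\epsilon(\widehat h)-\inf_{f\in\mathcal F}\epsilon(f)\Big).$$

Public inputs drawn from $\mathcal N(0,I_d)$ count towards $a$, since the client could draw and upload them itself.

**Proposition 1.** *Suppose the client's extractor reads $x$ only through $Ax$, where $A$ is initialized with private i.i.d. centered Gaussian entries, independently of everything else. Then Fed-CMA is a $(0,0)$-protocol, whatever the remaining architecture and latent dimension.*

*Proof.* We use the coupling of Ng (2004). In frame $R$, start from $AR$, which has the law of $A$. The Fed-CMA loss depends on $A$ only through the vectors $Ax$, so its stochastic gradient in $A$ has the form $\sum_x\delta_xx^\top$. Since $(AR)(R^\top x)=Ax$, the activations and the $\delta_x$ are unchanged, and this gradient is multiplied on the right by $R$. By induction, all heads, class means and predictions coincide in the two runs. □

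The proof also allows momentum, weight decay and any other loss computed from activations, including distillation losses on public inputs. It does not cover Adam, initializations that are not rotation invariant, or convolutional first layers.

## 3 Generalization Lower Bound for Latent Space FL

Theorem 2 of Anonymous (2022) compares the shared head with the best head on the client's frozen extractor. We compare with the best network in $\mathcal F$. Let $k=\min\{w,d\}$ and $\omega=w^{L-3}$. For $0<\gamma\le1$, define the task $\mathcal D_\gamma$ by

$$x\sim\mathcal N(0,I_d),\qquad \mathbb E[y\mid x]=\gamma\cos\Big(\omega\sum_{i=1}^k(x_i)_+\Big).$$

Lemma 1 gives a network $f^*\in\mathcal F$ that nearly equals its Bayes classifier.

**Theorem 1 (One Hard Task).** *Let $w\ge300$, $L\ge60$, $b<w$ and*

$$r\ge\max\{2,\ d\,w^{-L/12}\}.\tag{1}$$

*The following hold for every $M$ and every $(a,b)$-protocol, even one designed for the task.*

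*(i) On $\mathcal D_\gamma$ with $\gamma^2=\min\{1,rs\Lambda/(500n)\}$, we have $\mathbb E\,\epsilon(\widehat h)-\epsilon(f^*)\ge\gamma/100$.*

*(ii) If $x\sim\mathcal N(0,I_d)$, $y=f^*(x)$ and $n\le rs\Lambda/500$, then $\mathbb E\,\epsilon(\widehat h)\ge1/100$.*

**Theorem 2 (Minimax Rate).** *Let $w\ge300$ and $60\le L\le w$. If $r=0$ or (1) holds, then*

$$\mathcal R(a,b)\asymp\min\Big\{1,\sqrt{\frac{W\Lambda}{N}+\frac{rs\Lambda}{n}}\Big\}.$$

When $d\le w^{L/12}$, the only excluded case is $a+b=d-1$. The proofs are in Appendices B and C, and the numerical constants are not optimized. The discussion below assumes the conditions of Theorem 2.

**Advantage of participating in FL:** The first term is the rate of centralized training. For $a=b=0$ we have $rs=d\min\{w,d\}$, so the best protocol multiplies the client's effective sample size by a factor of order $\min\{M,W/(rs)\}$. If $d\ge Lw$, this factor is bounded by a constant. Thus no rate that vanishes as $M\to\infty$ holds against the best network, even for identically distributed clients. The cost lies in learning the extractor, which a bound for frozen extractors does not measure.

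**Role of the public dataset:** With $b=0$, the local term vanishes only at $a\ge d$, and $d/2$ public inputs change it by at most a constant factor. In Theorem 1 such inputs have the task's own input distribution, and the federation may attach exact labels, logits or hidden activations to them. Downloaded vectors can be worth much more: $w$ of them suffice, however large $d$ is.

**Role of the latent space:** The lower bound does not involve the latent dimension, the number of rounds or the number of aligned moments. Increasing these cannot remove the local term.

**Comparison with existing bounds:** Averaging over rotations to bound equivariant learners goes back to Ng (2004) and Li et al. (2021). It was developed by Abbe and Boix-Adserà (2022), Wang and Wu (2023), Lahoti et al. (2024), Warmuth et al. (2024) and Ghosh et al. (2026). These works consider a single learner. Their reduction applies when $a=b=0$, where our contribution is the sharp dependence on width and depth. It does not handle exchanged vectors, which reveal exact information about the rotation in directions chosen from the data. Dubey and Huo (2026) study distillation on probes under bandwidth limits, whereas our messages have unlimited precision.

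The distinction between numbers and directions comes from work on shared reference frames (Bartlett, Rudolph and Spekkens, 2007). Our proof uses the sawtooth networks of Telgarsky (2016), periodic targets as in Shamir (2018), and the conditioning argument of matrix-vector query lower bounds (Simchowitz et al., 2018). Lemma 3 is in the spirit of estimates on the number of small singular values (Szarek, 1991; Nguyen, 2018).

## 4 Input Space Alignment

Let $p_1,\dots,p_{d-r}$ be linearly independent shared vectors with span $Q$. Client $i$ describes an input $x$ by two lists:

- $x'=(\langle p_l,x\rangle)_l$;
- $x_i''\in\mathbb R^r$, the coordinates of $\Pi_{Q^\perp}x$ in a private, uniformly random orthonormal basis of $Q^\perp$.

Here $\Pi$ denotes orthogonal projection. A client that reads inputs only through these lists is equivariant. If a first layer $A$ satisfies $\operatorname{rank}(A\Pi_{Q^\perp})\le s$, then

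$$Ax=B_1x'+B_2U_ix_i'',\tag{2}$$

where $B_1\in\mathbb R^{w\times(d-r)}$ and $B_2\in\mathbb R^{w\times s}$ are common to all clients and $U_i\in\mathbb R^{s\times r}$. So $(x',U_ix_i'')$ is a latent representation with only $rs$ private parameters. Let $\theta$ collect $B_1,B_2$, the biases and the later layers. Write $\widehat\epsilon_i(\theta,U)$ for the empirical risk on $D_i$.

**Algorithm 1** (for $b=0$)

1. **All clients** receive the same $\min\{a,d\}$ standard Gaussian vectors.
2. **Client $i$** reports the function $\theta\mapsto\min_U\widehat\epsilon_i(\theta,U)$, which is semialgebraic and so has a finite description.
3. **The server** orders the reports at random and broadcasts a minimizer $\widehat\theta$ of their sum.
4. **Client $i$** outputs the network $(\widehat\theta,\widehat U_i)$, where $\widehat U_i$ minimizes $\widehat\epsilon_i(\widehat\theta,\cdot)$.

**Theorem 3.** *For $2\le L\le w$ and all $d,a,b$, we have $\mathcal R(a,b)\lesssim\sqrt{W\Lambda/N+rs\Lambda/n}$. If $b=0$, Algorithm 1 attains this bound for every client, and all clients are equivariant.*

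Algorithm 1 is multi-task risk minimization in the sense of Baxter (2000) and Ben-David and Schuller (2003). It uses a common architecture, and we claim neither efficiency nor privacy for it. Its Gaussian vectors can come from a shared seed, so $a=d$ gives the centralized rate without any real public data. Our protocol for $b>0$ lets the federation pool $D_2,\dots,D_M$.

## 5 A Gaussian Example

The task in Theorem 1 oscillates rapidly in order to produce the factor $\Lambda$. The obstacle is also present in the task best suited to class means. The following illustration is a classical calculation with invariant rules (cf. Das Gupta, 1965).

Let $y$ be uniform, $x\mid y\sim\mathcal N(y\mu,I_d)$, and $m=\sum_{(x,y)\in D_1}yx$. Run a $(0,0)$-protocol in a uniformly random frame $R$. The federation's data are independent of $R$ and of everything drawn for the client. The prediction is therefore a randomized function of the client's sample and the test point. In the client's frame, the posterior weight of label $y$ is proportional to $\mathbb E_R\exp\langle R^\top\mu,m+yx\rangle$, which is nondecreasing in $\|m+yx\|$.

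Hence no $(0,0)$-protocol has smaller expected risk than the local rule $\operatorname{sgn}\langle m,x\rangle$, for any $d,n,M,\mu$. One downloaded vector, the sum of $yx$ over the other clients, yields the same rule on all $N$ samples.

## 6 Conclusion

For equivariant clients and deep ReLU networks in the range of Theorem 2, the cost of all but $rs$ parameters can be shared across the federation. Those parameters describe the orientation of the first layer, and their cost falls on the local sample. Two questions remain. (i) What is the rate for convolutional extractors, whose symmetry group is much smaller? (ii) Is the rate for $b>0$ attainable when every other client is also equivariant and limited in the input vectors it sends?

## A Additional Preliminaries

We use four published results.

**(F1)** For a class of VC dimension $V$ and $N$ independent labeled points, the expected supremum of the absolute difference between empirical risk and its mean is $\lesssim\sqrt{V/N}$ (Vershynin, 2018, §8.3). The proof, by symmetrization and chaining, does not require identical distributions. Conversely, for $V\ge2$, every learner on $N$ i.i.d. points has worst-case expected excess risk $\gtrsim\min\{1,\sqrt{V/N}\}$ (Devroye et al., 1996, Ch. 14).

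**(F2)** Any $J\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $2(2eJD/p)^p$ sign patterns (Warren's bound, as stated in Bartlett et al., 2019).

**(F3)** For $w\ge243$ and $L\ge31$, every 1-Lipschitz function on $[0,1]$ is uniformly approximated with error $\lesssim1/(w^2L^2\log w)$ by a ReLU network of width $w$ with $L$ hidden layers (Shen et al., 2022, Theorem 1.1 and its first corollary).

**(F4)** Let $o$ be uniform on the unit sphere of $\mathbb R^{d'}$ and let $Y$ be a fixed subspace of dimension $\ell\ge1$. For $0<\eta<1$, we have $\Pr[\|\Pi_Yo\|^2\le\eta\ell/d']\le(e\eta)^{\ell/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2).

We also need an elementary estimate. Let $\varrho$ be the norm of a standard Gaussian vector in dimension at least 2. Its density is unimodal, vanishes at $0$ and $\infty$, and is at most $\sqrt{e/\pi}<1$ by Stirling's bound. Integration by parts gives

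$$|\mathbb E\cos(\lambda\varrho)|\le2/|\lambda|\qquad(\lambda\ne0).\tag{3}$$

## B Proof of the Lower Bound

### B.1 Preliminaries

Assume the hypotheses of Theorem 1, so that $1\le s\le r$ and $d\ge r\ge2$. Set $\tau=\omega^{-1/12}$ and $t=\lceil s/4\rceil$. Since $(L-3)/6\ge4+L/12$, we have

$$\tau\le w^{-4},\qquad \tau^2\le\frac{r}{w^4d},\qquad t\le\frac r2,\qquad 2t-1\le\lceil s/2\rceil.\tag{4}$$

Let $\phi(z)=\sum_{i\le k}(z_i)_+$ and $A_0=[I_k\ \ 0]$. For a $k\times d$ matrix $A$ with orthonormal rows and $x\sim\mathcal N(0,I_d)$, define

$$c_A(x)=\cos(\omega\phi(Ax)),\qquad \mathcal E_A(h)=\tfrac12\mathbb E\big[|c_A|-hc_A\big]=\mathbb E\big[|c_A|\,\mathbf 1\{h\ne\operatorname{sgn}c_A\}\big].$$

On $\mathcal D_\gamma$, the risk of $h$ exceeds the Bayes risk by $\gamma\,\mathcal E_{A_0}(h)$.

**Lemma 1.** *There is $f^*\in\mathcal F$ with $\Pr[f^*\ne\operatorname{sgn}c_{A_0}]\le1/w$.*

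*Proof.* The function $T(v)=wv_++2w\sum_{l=1}^{w-1}(-1)^l(v-l/w)_+$ uses $w$ ReLUs. It maps $[0,1]$ to itself and satisfies $T(v)\equiv\pm wv\pmod2$ there. Its $(L-1)$-fold iterate therefore satisfies $\cos(\pi T^{L-1}(v))=\cos(\pi w^{L-1}v)$. Take

$$f^*(x)=\operatorname{sgn}\Big(\tfrac12-T^{L-1}\big(\phi(A_0x)/(\pi w^2)\big)\Big).$$

This equals $\operatorname{sgn}c_{A_0}(x)$ whenever $\phi(A_0x)\le\pi w^2$. Since $\mathbb E\phi(A_0x)\le w$, Markov's inequality finishes the proof. □

The next lemma shows that no classifier works for two slightly different orientations.

**Lemma 2.** *If $A,A'$ have orthonormal rows and $\tau^8\le\|A-A'\|\le3\tau^3$, then $\mathcal E_A(h)+\mathcal E_{A'}(h)>1/20$ for every classifier $h$.*

*Proof.* Write $c=c_A$, $c'=c_{A'}$ and $G=|c|+|c'|-|c+c'|\ge0$. The sum is at least $\frac12\mathbb EG$. This quantity depends only on the projection of $x$ onto a space containing the rows of $A$ and $A'$. We may thus assume $2\le d\le2w$ and $A=[I_k\ \ 0]$.

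Put $\Delta=A'-A$ and $\beta_i=\mathbf 1\{x_i>0\}$ for $i\le k$. Except with probability $d\tau^2+k\tau\le0.02$, we have

$$\|x\|\le1/\tau\quad\text{and}\quad\min_{i\le k}|x_i|>\tau.\tag{5}$$

Under (5), $\|\Delta x\|\le3\tau^2\le\tau/2$. Then $Ax$ and $A'x$ have the same signs, and $\phi(A'x)-\phi(Ax)=\beta^\top\Delta x$.

Some entry satisfies $|\Delta_{ij}|\ge\tau^8/d$. Flipping $\beta_i$ changes $(\beta^\top\Delta)_j$ by $|\Delta_{ij}|$, so $|(\beta^\top\Delta)_j|\ge\tau^8/(2d)$ with probability at least $1/2$. On this event, condition on all signs and on $|x_l|$ for $l\ne j$. The density of $|x_j|$ is at most 1, so $|\beta^\top\Delta x|<\tau^{10}$ has conditional probability at most $4d\tau^2\le0.01$.

With probability at least $0.47$, then, (5) holds and $|\phi(A'x)-\phi(Ax)|\ge\tau^{10}$. In that case $\beta\ne0$, so $\phi(Ax)$ and $\phi(A'x)$ are both at least $\tau/2$.

Write $x=\varrho\vartheta$, where $\varrho=\|x\|$ is independent of the direction $\vartheta$. Set $\alpha=\omega\phi(A\vartheta)$ and $\alpha'=\omega\phi(A'\vartheta)$. By homogeneity, a set of directions of probability at least $0.47$ satisfies

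$$\min\{\alpha,\alpha',|\alpha-\alpha'|\}\ge\omega\tau^{11}=1/\tau\ge100.$$

Fix such a direction, so that $c=\cos(\alpha\varrho)$ and $c'=\cos(\alpha'\varrho)$. The product formulas for cosines and (3) give

$$|\mathbb E_\varrho\,cc'|\le0.02,\qquad \mathbb E_\varrho(cc')^2=\tfrac14\mathbb E_\varrho(1+\cos2\alpha\varrho)(1+\cos2\alpha'\varrho)\ge\tfrac14(1-0.03).$$

Moreover $G\ge(cc')^2-cc'$. Indeed, the right side is nonpositive if $cc'\ge0$, and otherwise $G=2\min\{|c|,|c'|\}\ge2|cc'|$. Hence $\mathbb E_\varrho G\ge0.22$, and $\frac12\mathbb EG\ge\frac12\cdot0.47\cdot0.22>1/20$. □

Call a subspace $Q$ of dimension at most $a+b$ *harmless* if $Q^\perp$ contains a $t$-dimensional subspace $S$ on which $\|A_0v\|\ge\tau^2\|v\|$. Because uploads may depend on the labels, we need the following to fail only with exponentially small probability.

**Lemma 3.** *Let $\xi_1,\dots,\xi_a$ be independent standard Gaussian vectors. With probability at least $1-\tau^{tr/2}$, every subspace of $\operatorname{span}(\xi_1,\dots,\xi_a,p_1,\dots,p_b)$ is harmless, simultaneously for all $p_1,\dots,p_b\in\mathbb R^d$.*

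*Proof.* Let $\Pi$ project onto $\{\xi_1,\dots,\xi_a\}^\perp$, which has dimension $r+b$. Put $j=b+2t-1$. By (4), $j\le b+s\le k$. Let $E=\operatorname{span}(e_1,\dots,e_j)$.

Suppose $\Pi|_E$ has $b+t$ singular values that are at least $\tau^2$. Let $E_0$ be the span of the corresponding right singular vectors. For $z\in E_0$ and $v=\Pi z$,

$$\|A_0v\|\,\|z\|\ge\langle v,z\rangle=\|v\|^2\ge\tau^2\|v\|\,\|z\|.$$

The space $\Pi E_0\cap\{p_1,\dots,p_b\}^\perp$ has dimension at least $t$, which gives the conclusion.

Otherwise at least $t$ singular values are below $\tau^2$, so $\|\Pi z\|\le\tau^2\|z\|$ on a $t$-dimensional subspace of $E$. Write a basis of it as a $j\times t$ matrix. Choose the set $J$ of $t$ rows with the largest absolute determinant, and multiply on the right by the inverse of that submatrix. The new columns restrict to the standard basis on $J$, and by Cramer's rule their entries lie in $[-1,1]$. Therefore

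$$\operatorname{dist}\big(\Pi e_i,\ \operatorname{span}\{\Pi e_l:l\in[j]\setminus J\}\big)\le\tau^2\sqrt w\quad\text{for all }i\in J.\tag{6}$$

We bound the probability of (6) for fixed $J$. By symmetry, let $J$ be the last $t$ indices of $[j]$. In law, $\Pi=O^\top\Pi_0O$, where $\Pi_0$ is fixed and $O$ is Haar distributed with columns $o_i$. The distance from $\Pi e_i$ to $\operatorname{span}\{\Pi e_l:l<i\}$ equals $\|\Pi_{Y_i}o_i\|$, where

$$Y_i=\operatorname{range}\Pi_0\cap\{o_1,\dots,o_{i-1}\}^\perp.$$

By (4), $\ell=\dim Y_i\ge r-2t+2\ge\max\{2,r/2\}$. Given the earlier columns, $o_i$ is uniform on the unit sphere of a space that contains $Y_i$ and has dimension $d'\le d$. Apply (F4) with $\eta=\tau^4wd'/\ell$. By (4), $e\eta\le2e\tau^4wd/r\le\tau^2/w$. Hence

$$\Pr\big[\|\Pi_{Y_i}o_i\|\le\tau^2\sqrt w\ \big|\ o_1,\dots,o_{i-1}\big]\le(\tau^2/w)^{\ell/2}\le\tau^{r/2}/w.$$

Multiply over $i\in J$ and sum over the at most $w^t$ choices of $J$. □

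**Lemma 4.** *If $Q$ is harmless, there are at least $\tau^{-tr}$ matrices $g\in O(d)$ that fix $Q$ pointwise and satisfy $\tau^8\le\|A_0g-A_0g'\|\le3\tau^3$ for every distinct pair.*

*Proof.* Take $S$ as in the definition, and $S'\subseteq Q^\perp\cap S^\perp$ of dimension $r-t$. The matrices with $Z=\Pi_SZ\Pi_{S'}$ form a normed space of dimension $t(r-t)\ge tr/2$. By volume, a maximal $\tau^5$-separated subset of its ball of radius $\tau^3$ has at least $\tau^{-tr}$ points.

For each such point let $g_Z=\exp(Z-Z^\top)$, which is orthogonal and fixes $Q$. The map $Z\mapsto Z-Z^\top$ preserves the norm. For two distinct points, put $\Delta=Z-Z'$. The exponential series gives

$$\|g_Z-g_{Z'}-(\Delta-\Delta^\top)\|\le(e^{\tau^3}-1)\|\Delta\|\le2\tau^3\|\Delta\|.$$

The upper bound follows from $\|\Delta\|\le2\tau^3$. For the lower bound, choose a unit vector $v\in S'$ with $\|\Delta v\|=\|\Delta\|$. Then $\Delta v\in S$ and $\Delta^\top v=0$, so

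$$\|A_0(g_Z-g_{Z'})v\|\ge(\tau^2-2\tau^3)\|\Delta\|\ge\tau^8.\qquad\square$$

### B.2 Proof of Theorem 1

*Step 1: a random frame.* Run the client in an independent Haar distributed frame $R$. By equivariance this does not change the expected risk. Let $h$ be the output in the client's own coordinates. The resulting classifier is $h\circ R^\top$, and $\mathcal E_{A_0}(h\circ R^\top)=\mathcal E_{A_0R}(h)$. Define

$$\Omega=\{\mathcal E_{A_0R}(h)\le1/40\}.$$

Let $\zeta$ consist of the sample as the client sees it, the federation's data, and all random seeds. The run is a function of $(R,\zeta)$, whose law we call $\mathbb P$. Let $\mathbb Q$ be the law obtained by replacing the client's labels with independent fair signs.

The inputs seen by the client are standard Gaussian and independent of $R$. Thus $R$ and $\zeta$ are independent under $\mathbb Q$. Each label contributes at most $\gamma^2$ to the KL divergence in case (i), and $\log2$ in case (ii). In both cases

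$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le rs\Lambda/500.\tag{7}$$

*Step 2: conditioning on the history.* Work under $\mathbb Q$ and fix $\zeta$. The interaction now depends on $R$ only through the input vectors. An upload of $x$ reveals $p=Rx$, and a download of $p$ reveals $x=R^\top p$. The *history* is the list of these pairs $(x,p)$. It determines the next vector sent and, at the end, $h$.

Let $Q$ be the span of the vectors $p$ in the history. Each query is determined by the earlier history. By induction, the conditional law of $R$ is therefore uniform on the orthogonal matrices that satisfy all recorded equations $Rx=p$. In particular, $gR$ has the same conditional law as $R$ whenever $g\in O(d)$ fixes $Q$ pointwise.

At an upload, the component of $Rx$ in $Q$ is determined. Its component in $Q^\perp$ has a determined length and, if nonzero, a uniform direction. We can generate this direction as that of $\Pi_{Q^\perp}\xi$ for a fresh standard Gaussian vector $\xi$. The new span then lies in $Q+\mathbb R\xi$. So the final $Q$ lies in the span of $a$ independent Gaussian vectors and the downloads. By Lemma 3, it is harmless except with probability $\tau^{tr/2}$.

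Fix a complete history with $Q$ harmless, and take the matrices $g$ of Lemma 4. The events $\{\mathcal E_{A_0gR}(h)\le1/40\}$ all have the same conditional probability as $\Omega$. They are pairwise disjoint by Lemma 2, since $\|A_0gR-A_0g'R\|=\|A_0g-A_0g'\|$. Each therefore has conditional probability at most $\tau^{tr}$, and

$$\mathbb Q(\Omega)\le\tau^{tr/2}+\tau^{tr}\le2\tau^{tr/2}.$$

*Step 3: change of measure.* We have $\log(1/\tau)=\frac{L-3}{12}\log w\ge\max\{27,\Lambda/13\}$ and $tr/2\ge\max\{1,rs/8\}$. Hence $\log(1/\mathbb Q(\Omega))\ge\max\{26,rs\Lambda/110\}$. The data processing inequality and (7) give

$$\mathbb P(\Omega)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\Omega))}\le\frac{110}{500}+\frac{\log2}{26}<\frac14.$$

Thus $\mathbb E\,\mathcal E_{A_0}(\widehat h)\ge3/160$. By Lemma 1, in case (i) we have $\epsilon(\widehat h)-\epsilon(f^*)\ge\gamma(\mathcal E_{A_0}(\widehat h)-1/w)$. In case (ii) we have $\epsilon(\widehat h)\ge\mathcal E_{A_0}(\widehat h)-1/w$. Both claims follow from $3/160-1/300>1/100$. □

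## C Proof of the Minimax Rate

### C.1 Proof of Theorem 3

We first record the counting argument of Bartlett et al. (2019) in a form that allows frozen and shared weights.

**Lemma 5.** *Consider networks with $L$ ReLU layers of width $w$, where $2\le L\le w$, indexed by $p\ge1$ real parameters. Suppose that, for each input and each on/off pattern of the earlier layers, every pre-activation and the output are polynomials of degree at most $L+2$ in the parameters. Then their signs have VC dimension $\lesssim p\Lambda$.*

*Proof.* Suppose $J=\lambda p(L+1)$ points are shattered, with $\lambda\ge1$. Refine the parameter space layer by layer according to the signs on these points. By (F2),

$$2^J\le\big[2(2eJw(L+2)/p)^p\big]^{L+1}.$$

Hence $2^\lambda\le4e\lambda w(L+1)(L+2)$, so $\lambda\lesssim\log w$. □

*The case $b=0$.* Condition on the Gaussian vectors and the private bases. Regard $(\theta,U_1,\dots,U_M)$ as one classifier of pairs $(i,x)$. It has $\lesssim W+Mrs$ parameters and satisfies the hypothesis of Lemma 5. Algorithm 1 minimizes its empirical risk over all $N$ points.

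Since $s=\min\{w,r\}$, every first layer has the form (2). For each $f\in\mathcal F$, the family thus contains the classifier in which all clients use $f$. By (F1), the expected excess risk averaged over clients is $\lesssim\sqrt{(W+Mrs)\Lambda/N}$. The clients are exchangeable, so the same bound holds for each of them.

*The case $b>0$.* If $M=1$, the client applies a private Haar rotation to its inputs and minimizes empirical risk over $\mathcal F$. Lemma 5 and (F1) give the bound.

If $M\ge2$, the federation computes an empirical risk minimizer $\widehat f\in\mathcal F$ from its $N-n\ge N/2$ points. Its expected excess risk is $\lesssim\sqrt{W\Lambda/N}$. Let $A$ be its first layer.

The client uploads $\min\{a,d\}$ Gaussian vectors. The federation goes through the first $\min\{b,w\}$ rows of $A$ and sends each one that is not yet in the span $Q$ of the exchanged vectors. It then sends new directions until $\dim Q=d-r$. This takes at most $b$ downloads and ensures $\operatorname{rank}(A\Pi_{Q^\perp})\le s$.

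The federation sends the corresponding $\theta$ from (2) as a latent message, and the client minimizes $\widehat\epsilon_1(\theta,\cdot)$. The family it searches contains $\widehat f$, is independent of $D_1$, and has $rs$ parameters. By Lemma 5 and (F1), this adds $\lesssim\sqrt{rs\Lambda/n}$ to the expected risk. If $s=0$, the client recovers $\widehat f$ exactly. □

### C.2 Proof of Theorem 2

The upper bound follows from Theorem 3 and $\mathcal R\le1$. Theorem 1(i) gives $\mathcal R(a,b)\gtrsim\min\{1,\sqrt{rs\Lambda/n}\}$, which is trivial when $s=0$. Every protocol is a learner on $N$ samples, so it remains to prove the lower bound $\min\{1,\sqrt{W\Lambda/N}\}$ for such learners. Since $W\asymp Lw^2+d\min\{w,d\}$, we treat the two summands separately.

Let $\delta$ be the error bound in (F3). Any assignment of the values $\pm2\delta$ to points of $[0,1]$ spaced $4\delta$ apart extends to a 1-Lipschitz function. So $\mathcal F$ shatters $\gtrsim Lw^2\Lambda$ points, and (F1) handles the first summand.

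For the second summand we may assume $d\ge2$. Precede the learner by a private Haar rotation of all inputs. The result is equivariant, and its worst-case excess risk is no larger, because $\mathcal F$ is closed under rotations. Theorem 1(i), with $a=b=0$ and $N$ in place of $n$, gives a lower bound of order $\min\{1,\sqrt{d\min\{w,d\}\Lambda/N}\}$. □
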